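\documentclass[11pt, fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{ob}{Observation}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\scan}{\mathrm{scan}}
\begin{document}
\title{Listing the minimal transversals of a hypergraph\\ with linear trace function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear bound on the trace function of a hypergraph is shown to control the cost of listing its minimal transversals. Suppose that $H$ has $n$ vertices, $M$ minimal transversals, and at most $ck$ nonempty traces on any $k$ vertices. For fixed $c$ and $\varepsilon>0$, the minimal transversals are listed in time $O(M^{1+\varepsilon})+2^{\log^{O(1)}n}$. The running time is thus almost linear in the output, apart from a quasi-polynomial term in the input. In the previous bound for these hypergraphs, the exponent of $M$ grows with $c$. When $H$ has degeneracy $d$, in the sense of traces, and maximum degree $\Delta$, the quasi-polynomial term is removed: the delay before the $j$th output is $f(d)\min\{\Delta,\log 2j\}^{d^2}n^{O(1)}$. This answers a question of Conte, Kant\'e, Marino and Uno. Both algorithms are deterministic, and both store their outputs. Consequences for minimal dominating sets in graphs of linear neighborhood complexity are derived.
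\end{abstract}

\section{Introduction and Summary}

Throughout, $H=(V,E)$ is a hypergraph with $n$ vertices and $m\ge1$ distinct nonempty edges, and $N=n+m$. The {\it trace} of an edge $e$ on $S\subseteq V$ is $e\cap S$. The distinct traces on $S$ form the {\it restriction} $H[S]$. The {\it trace function} $T[H,k]$ is the maximum number of nonempty traces on a set of $k$ vertices. The {\it degeneracy} $\hat\delta(H)$ is the maximum over $S$ of the minimum degree of $H[S]$. Using only the edges contained in $S$ gives the {\it pseudo degeneracy} $\delta^*(H)\le\hat\delta(H)$. These two parameters are also called strong and weak degeneracy. Shahrokhi \cite{Sh} proved that
\begin{equation}
T[H,k]\le \hat\delta(H)\,k, \label{a0}
\end{equation}
and applied this inequality to VC dimension, distinguishing transversals and domination.

Degeneracy is only one source of such bounds. For example, the $(n-1)$-subsets of $V$ have $T[H,k]\le k+1$, although both of their degeneracies equal $n-1$. One may therefore ask how much of the algorithmic strength of degeneracy follows from the condition
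\begin{equation}
T[H,k]\le ck\quad\mbox{for all }k\ge1 \label{a1}
\end{equation}
alone, where $c\ge1$. We study this question for the problem of listing minimal transversals.

A {\it transversal} is a set $S\subseteq V$ that meets every edge. An edge $e$ is a {\it private edge} of $t\in S$ if $e\cap S=\{t\}$. A transversal is minimal exactly when each of its vertices has a private edge. Let $\Tr(H)$ be the family of minimal transversals, and let $M=|\Tr(H)|$. A listing algorithm has {\it delay} $B(j)$ if, after $j-1$ outputs, it produces a new output or halts within $B(j)$ steps. Logarithms are to base two.

The central result is Lemma \ref{main}. It says that a simple search either finds all minimal transversals, or finds far more of them than the number of moves it tries from each one. It follows (Theorem \ref{t1}) that under (\ref{a1}) one can list $\Tr(H)$ with delay
\begin{equation}
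2^{O\left(c^4\log^{11}N\,(\log 2j)^{2/3}\right)}. \label{a2}
\end{equation}
The algorithm is given neither $c$ nor any decomposition of $H$. If $c$ is constant, or even polylogarithmic in $n$, then for each fixed $\varepsilon>0$ the total time is
\begin{equation}
O(M^{1+\varepsilon})+2^{\log^{O(1)}n}. \label{a3}
\end{equation}
Since $M$ solutions must be written, the exponent of $M$ is optimal up to $\varepsilon$.

\subsection{Connections to hypergraph dualization}

Listing $\Tr(H)$ is known as hypergraph dualization. For arbitrary hypergraphs it can be done in time quasi-polynomial in $N+M$ \cite{FK}; see \cite{EGR} for a recent improvement. Eiter, Gottlob and Makino \cite{EGM} obtained delay $n^{O(\delta^*(H))}$. Mary \cite{M1} gave an algorithm that is polynomial in $N+M$ when the VC dimension is bounded, with an exponent that grows with the dimension. Conditional lower bounds on the exponent of $M$, for edges of bounded size, appear in \cite{M2}.

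Condition (\ref{a1}) allows a VC dimension of order $\log c$, and to our knowledge \cite{M1} gives the best earlier bound under this condition. Bound (\ref{a3}) replaces its exponent of $M$ by $1+\varepsilon$. This is an improvement once $M$ exceeds the second term of (\ref{a3}); note that $M$ can be exponential in $n$. When $c$ is fixed and $M$ is polynomial in $n$, the bound of \cite{M1} remains the better one.

For degenerate hypergraphs we obtain more. Let $d=\hat\delta(H)$ and let $\Delta$ be the maximum degree. Conte, Kant\'e, Marino and Uno \cite{CKMU} asked whether delay $2^d\Delta^{f(d)}n^{O(1)}$ is possible for some computable $f$; this is Question 1.3 in \cite{BDM}. Bartier, Defrain and Mc Inerney \cite{BDM} obtained delay $k^{\delta^*(H)}n^{O(1)}$ when all edges have size at most $k$, which settles the corresponding question for domination in graphs. For edges of arbitrary size, fixed parameter incremental time in terms of $\Delta$ was known \cite{EHR}. Theorem \ref{t2} gives delay
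\begin{equation}
f(d)\,\min\{\Delta,\log 2j\}^{d^2}\,n^{O(1)}. \label{a4}
\end{equation}
So the answer is affirmative, and $\Delta$ can even be replaced by the logarithm of the number of solutions written so far.

\subsection{Connections to domination theory}

The minimal dominating sets of a graph are the minimal transversals of its closed neighborhood hypergraph. Open neighborhoods give the minimal total dominating sets. For these hypergraphs, (\ref{a1}) is called {\it linear neighborhood complexity}. This property has recently been used as the sole structural assumption in algorithms for shortest paths and matrix multiplication \cite{BDPST}. Our results show that it also suffices for listing minimal dominating sets in time (\ref{a3}).

Section two proves the main lemma and bound (\ref{a2}). Section three treats degenerate hypergraphs, and Section four treats domination. We close the present section with the known tools that will be needed.

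By Tur\'an's theorem, a graph with $a$ vertices and at most $\lambda a$ edges has an independent set of size at least $a/(2\lambda+1)$. The greedy algorithm covers $a$ elements with at most $1+\ln a$ times as many sets as an optimal fractional cover \cite{Lo}. We put $\ell=\lceil\log N\rceil+1$.

When $E$ is linearly ordered, a {\it segment} is a set of consecutive edges. The next theorem is due to Welzl \cite{W} and Chazelle and Welzl \cite{CW}. We recall the proof in order to record the dependence on $c$.

\begin{theorem}\label{t0}
{\sl If $H$ satisfies (\ref{a1}), then in polynomial time, and without knowing $c$, one can order $E$ so that the edges containing any one vertex form $O(c\ell^2)$ segments.}
\end{theorem}
{\bf Proof.} Give every vertex weight one. While $a\ge2$ edges remain, choose two of them whose symmetric difference has the least weight. Link them, double the weights in their symmetric difference, and discard one of the two.

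Let $\eta$ be the fraction of the total weight that is doubled in this step. If $a\ge 2c+4$, draw $k=\lfloor (a-2)/c\rfloor\ge a/(2c)$ vertices independently according to weight. They carry at most $ck+1<a$ traces, so some two remaining edges agree on them. Hence $a^2(1-\eta)^k\ge1$ and $\eta=O(c\ell/a)$. The last bound is trivial when $a<2c+4$.

The final total weight is therefore $n2^{O(c\ell^2)}$, so each vertex separates $O(c\ell^2)$ linked pairs. The links form a spanning tree on $E$. In a depth first order of this tree, a vertex separates at most twice as many consecutive pairs. $\Box$

\medskip
The following use of a queue is standard; see \cite{CS}.

\begin{ob}\label{queue}
{\sl Let $B$ be nondecreasing and efficiently computable. Suppose that, for every $j$, an algorithm has produced $j$ outputs or halted by time $jB(j)$. Then it can be run with delay $B(2j)N^{O(1)}$.}
\end{ob}
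Indeed, in round $i$ one simulates $2B(2i)$ steps, places the outputs in a queue, and releases one of them. The first $j$ rounds cover at least $jB(j)$ steps.

\section{Main lemma}

Identify $V$ with $\{1,\dots,n\}$, and write $[1,p]$ and $(p,n]$ for the corresponding sets of vertices. We begin with a way of certifying that there are many minimal transversals.

Let $U$ be a transversal, not necessarily minimal. Call $Q\subseteq U$ {\it free} if one can assign to each $t\in Q$ a private edge $e_t$ and a set $Y_t\subseteq V-U$ such that $Y_t$ meets every private edge of $t$ and misses $e_{t'}$ for every $t'\in Q-\{t\}$.

\begin{lm}\label{free}
{\sl If $H$ satisfies (\ref{a1}) and $Q$ is free in $U$, then $U\cup\bigcup_{t\in Q}Y_t$ contains at least $2^{|Q|/(2c+1)}$ minimal transversals.}
\end{lm}
{\bf Proof.} Choose a pair of vertices from each trace on $Q$ of size at least two. These pairs form a graph with at most $c|Q|$ edges, which has an independent set $I$ with $|I|\ge |Q|/(2c+1)$. For $J\subseteq I$, put $U_J=(U-J)\cup\bigcup_{t\in J}Y_t$.

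An edge that misses $U-J$ has a nonempty trace on $U$ contained in $J$. By independence, this trace is a single vertex $t$, so the edge meets $Y_t$. Thus $U_J$ is a transversal. It is disjoint from $J$, and $e_t\cap U_J=\{t\}$ for $t\in I-J$. Every minimal transversal inside $U_J$ therefore meets $I$ in exactly $I-J$. Different sets $J$ give different minimal transversals. $\Box$

\medskip
For $O,Z\subseteq V$, construct the set $\scan(O,Z)$ by examining $x=1,\dots,n$ in turn. Take $x$ if $x\in O$, or if some edge containing $x$ has no previously taken vertex and has all of its vertices larger than $x$ in $Z$.

\begin{lm}\label{scan}
{\sl Let $S\in\Tr(H)$, $O\subseteq S$ and $Z\cap S=\emptyset$. If each $t\in S-O$ has a private edge $e$ with $e\cap(t,n]\subseteq Z$, then $\scan(O,Z)=S$.}
\end{lm}
{\bf Proof.} Suppose that the vertices taken before $x$ are exactly those of $S$. If an edge causes $x$ to be taken, then it has no vertex of $S$ other than $x$, and so $x\in S$. Conversely, if $x\in S-O$, then the given private edge causes $x$ to be taken. $\Box$

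\medskip
A {\it hint} is a set $e-\{t\}$ with $t\in e\in E$. Let $F_s$ be the smallest subfamily of $\Tr(H)$ closed under the following rule.
\begin{quote}
Let $Z$ be a union of at most $s$ hints. Let $O=\emptyset$, or let $O=A\cap[1,p]$ for some $A\in F_s$ and some $p$. If $\scan(O,Z)$ is a minimal transversal, then it belongs to $F_s$.
\end{quote}
Keeping an initial part of a known solution and completing it greedily goes back to the lexicographic method of Johnson, Yannakakis and Papadimitriou \cite{JYP}. Here each solution gives rise to $2^{O(s\ell)}$ moves. The point of the next lemma is that $s$ is quadratic in $r$, whereas the exponent in the conclusion is cubic in $r$.

\begin{lm}\label{main}
{\sl Let $E$ be ordered so that the edges containing any one vertex form at most $\kappa$ segments. Let $r$ be an integer with $r^3\ge512\kappa^3\ell$, and let $s=20\kappa^2\ell r^2$. Then either $F_s=\Tr(H)$, or
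\begin{equation}
\log|F_s|\ge \frac{r^3}{640\kappa^3\ell}. \label{e0}
\end{equation}}
\end{lm}
{\bf Proof.} Along the order of $E$, the trace on a given set of $k$ vertices changes only at the boundaries of at most $\kappa k$ segments. Hence
\begin{equation}
T[H,k]\le2\kappa k. \label{e1}
\end{equation}
Say that $A$ {\it precedes} $B$ if the smallest vertex of their symmetric difference lies in $B$. Assume that $F_s\ne\Tr(H)$, and let $S$ be the first minimal transversal outside $F_s$. We shall construct many minimal transversals that precede $S$; all of them lie in $F_s$. Private edges refer to $S$ unless we say otherwise.

For a set $\Gamma$ of private edges, let $Z(\Gamma)=\bigcup_{e\in\Gamma}(e-S)$. This is a union of $|\Gamma|$ hints. Say that $\Gamma$ {\it settles} $t\in S$ if $t$ has a private edge $e$ with $e\cap(t,n]\subseteq Z(\Gamma)$. For $X\subseteq S$, let $\cost(X)$ be the least size of a set $\Gamma$ that settles every vertex of $X$. Cost is monotone and subadditive. Fix a private edge $a(t)$ for each $t\in S$, and call it the {\it anchor} of $t$. The anchor settles $t$, so $\cost(X)\le|X|$. Put $D=4\ell r^2$.

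\medskip
\noindent{\it Step 1. Dividing a final part of $S$ into classes.}
Arrange $S\cap(p,n]$ in the order of the anchors. Let $\beta(p)$ be the largest number of disjoint runs of consecutive members, each of cost at least $D$. Then $\beta(n)=0$, and $\beta(p)\le\beta(p+1)+1$ because deleting one vertex affects at most one run. Fix the largest $p$ with $\beta(p)\ge r^2$, and take $p=0$ if there is none. Thus $\beta(p)\le r^2$, with equality if $p>0$.

Cut $S\cap(p,n]$ greedily, in the order of the anchors, into shortest runs of cost $D$, followed by a remainder of smaller cost. Call these parts {\it classes}, and call those of cost $D$ {\it full}. By monotonicity, the greedy cutting yields $\beta(p)$ full classes. Let $\Gamma_0$ consist of the last anchor of each full class, so $|\Gamma_0|\le r^2$. A segment containing anchors of two classes contains a member of $\Gamma_0$. Therefore
\begin{equation}
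\mbox{a vertex outside $S\cup Z(\Gamma_0)$ lies in anchors of at most $\kappa$ classes.} \label{e2}
\end{equation}

\noindent{\it Step 2. An exchange that adds few vertices.}
If $\Gamma_0$ settled all of $S$, then Lemma \ref{scan} with $O=\emptyset$ would give $S\in F_s$. So let $z$ be the largest vertex of $S$ not settled by $\Gamma_0$. The set $(z,n]-(S\cup Z(\Gamma_0))$ meets every private edge of $z$. Let $Y$ be an inclusion minimal subset of it that meets every private edge of at least one vertex of $S\cap[1,z]$. Let $K$ be the set of all vertices of $S\cap[1,z]$ whose private edges are all met by $Y$.

For $t\in K$ and $y\in Y$, some private edge of $t$ misses $Y-\{y\}$. Its trace on $K\cup Y$ is $\{t,y\}$. By (\ref{e1}), $|K||Y|\le2\kappa(|K|+|Y|)$, and so
\begin{equation}
\min\{|K|,|Y|\}\le4\kappa. \label{e3}
\end{equation}

Take $t\in K$ and a minimal transversal $A$ inside the transversal $(S\cup Y)-\{t\}$. It precedes $S$, so $A\in F_s$. Each vertex of $(S\cap[1,z])-K$ has a private edge missing $Y$, and hence belongs to $A$. Thus $O=A\cap[1,z]$ is a subset of $S$, and every vertex of $S-O$ lies in $K$ or is settled by $\Gamma_0$. Since $S\notin F_s$, Lemma \ref{scan} gives
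\begin{equation}
\cost(K)>s-r^2\ge4\kappa^2D+8\kappa. \label{e4}
\end{equation}
In particular $|K|>4\kappa$, and (\ref{e3}) gives $|Y|\le4\kappa$.

By (\ref{e2}), $Y$ meets anchors of at most $4\kappa^2$ classes. These classes contain $K\cap(p,n]$, and their union has cost at most $4\kappa^2D$. It follows from (\ref{e4}) that
\begin{equation}
|K\cap[1,p]|\ge8\kappa. \label{e5}
\end{equation}
Hence $p>0$, and there are exactly $r^2$ full classes. Call a full class {\it good} if $Y$ meets none of its anchors. As $r\ge8\kappa$, at least $r^2/2$ classes are good.

\medskip
\noindent{\it Step 3. A large free set.}
Let $W=(p,n]-(S\cup Y\cup Z(\Gamma_0))$. We claim that some $Q\subseteq S\cap(p,n]$ is free in $S\cup Y$, with all $Y_t\subseteq W$, and has
\begin{equation}
|Q|\ge\frac{r^3}{64\kappa^2\ell}. \label{e6}
\end{equation}
For $t$ in a good class, let $P(t)$ be the set of its private edges with respect to $S\cup Y$. Note that $a(t)\in P(t)$. A {\it replacement} for $t$ is a subset of $W$ that meets every edge of $P(t)$. It is {\it small} if it has at most $2\kappa\ell$ vertices.

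Apply the following halving process, in the manner of Clarkson \cite{Cl}, to each good class $C$. Start with $\Gamma_C=\emptyset$. Let $R$ always denote the set of vertices of $C$ having a small replacement that misses every edge of $\Gamma_C$. While $R\ne\emptyset$ and one can remove at least half of $R$ by adding at most $r$ anchors to $\Gamma_C$, do so. There are at most $\ell$ rounds, so $|\Gamma_C|\le r\ell$. Call $C$ {\it tight} if the process ends with $R=\emptyset$, and {\it loose} otherwise. One of the following two cases occurs.

\smallskip
{\it Case 1. At least $r^2/4$ classes are loose.}
In a loose class $C$, draw $r+1$ vertices independently and uniformly from the final set $R$. No choice of $r$ anchors removes half of $R$. Hence each draw has, with probability greater than $1/2$, a small replacement that misses the anchors of the other $r$ draws. The successful draws are distinct, since a replacement for $t$ meets $a(t)$. So there is $Q_C\subseteq C$ with $|Q_C|\ge r/2$ in which each $t$ has a small replacement $Y_t$ missing the anchors of all other members of $Q_C$.

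Now select each loose class independently with probability $1/(4\kappa^2\ell)$. Keep $t\in Q_C$ if $C$ is selected and $Y_t$ meets no anchor of another selected class. By (\ref{e2}), $Y_t$ meets anchors of at most $2\kappa^2\ell$ classes, so $t$ is kept with probability at least $1/(8\kappa^2\ell)$. The kept vertices form a free set with $e_t=a(t)$. Its expected size is at least $(r^2/4)(r/2)/(8\kappa^2\ell)$, which proves (\ref{e6}).

\smallskip
{\it Case 2. At least $r^2/4$ classes are tight.}
Choose $r$ tight classes, and let $\Gamma$ be the union of $\Gamma_0$ and their sets $\Gamma_C$. Then $|\Gamma|\le r^2+r^2\ell\le D/2$. Each chosen class has cost $D$, so at least $D/2$ of its vertices are not settled by $\Gamma$. Let $X$ be the set of these vertices, over all chosen classes. Then $|X|\ge2\ell r^3$.

Put $W'=W-Z(\Gamma)$, and let $t\in X$. Since $t>p$ and $t$ is not settled, every edge of $P(t)$ meets $W'$. Since its class is tight, $t$ has no small replacement in $W'$. Divide $P(t)$ into at most $\kappa$ groups, according to the segments of $t$. For each group, consider the minimum weight of a fractional transversal supported on $W'$. Let $q_t\le m$ be the largest of these values. Covering each group greedily gives a replacement $Y_t\subseteq W'$ with $|Y_t|\le\kappa\ell q_t$. Consequently $q_t>2$.

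By linear programming duality, the group attaining $q_t$ carries a probability distribution $\mu_t$ such that
\begin{equation}
\mu_t(\{e: y\in e\})\le1/q_t<1\quad\mbox{for every }y\in W'. \label{e7}
\end{equation}
Let $J_t$ be the shortest segment containing the support of $\mu_t$. All edges of $J_t$ contain $t$, and its two ends are private edges of $t$. The segments $J_t$ are pairwise disjoint. Otherwise one of them would contain an end of another, and that private edge would have two vertices of $S$.

By (\ref{e7}), no $y\in W'$ lies in all edges of $J_t$. So if $y$ lies in some edge of $J_t$, then one of the segments of $y$ has an end in $J_t$. For a fixed $y$, this happens for at most $2\kappa$ vertices $t$.

There are a number $q$ and a set $X'\subseteq X$ with $|X'|\ge|X|/\ell\ge2r^3$ such that $q\le q_t<2q$ for all $t\in X'$. For each $t\in X'$, draw $e_t$ from $\mu_t$. For a fixed $t\in X'$, the expected number of $t'\in X'$ with $Y_t\cap e_{t'}\ne\emptyset$ is at most
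$$|Y_t|\cdot2\kappa/q\le4\kappa^2\ell.$$
Fix an outcome with at most $4\kappa^2\ell|X'|$ such pairs $(t,t')$, and regard those with $t\ne t'$ as the edges of a graph on $X'$. Its independent sets are free. One of them has size at least $2r^3/(8\kappa^2\ell+1)$, which proves (\ref{e6}) in this case too.

\medskip
\noindent{\it Step 4. Counting the solutions that precede $S$.}
By (\ref{e6}) and the assumption on $r$, we have $|Q|\ge8\kappa$. Using (\ref{e5}), choose $K_0\subseteq K\cap[1,p]$ with $|K_0|=8\kappa$. By (\ref{e1}), there are at most $4\kappa|Q|$ nonempty traces on $K_0\cup Q$. Hence there is $t_0\in K_0$ such that $\{t_0,t\}$ is one of these traces for at most $|Q|/2$ vertices $t\in Q$. Delete those vertices from $Q$, obtaining $Q'$.

The set $U=(S\cup Y)-\{t_0\}$ is a transversal because $t_0\in K$. Removing $t_0$ creates no new private edge for a vertex of $Q'$, so $Q'$ is free in $U$. By Lemma \ref{free} and (\ref{e1}), the set $U\cup W$ contains at least $2^h$ minimal transversals, where
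$$h=\frac{|Q'|}{4\kappa+1}\ge\frac{r^3}{640\kappa^3\ell}.$$
Every vertex of $Y\cup W$ is larger than $t_0$, and $t_0\notin U\cup W$. All these minimal transversals therefore precede $S$, and (\ref{e0}) follows. $\Box$

\begin{theorem}\label{t1}
{\sl There is a deterministic algorithm which, for every $c\ge1$ and every hypergraph $H$ satisfying (\ref{a1}), lists $\Tr(H)$ with delay
$$2^{O\left(c^4\log^{11}N\,(\log 2j)^{2/3}\right)}.$$
Consequently, for every $0<\varepsilon\le1$, its total time is at most
$$O(M^{1+\varepsilon})+2^{O(\varepsilon^{-3}c^{12}\log^{33}N)}.$$
The algorithm stores its outputs and does not need to know $c$.}
\end{theorem}
{\bf Proof.} Compute the order of Theorem \ref{t0} and its parameter $\kappa=O(c\ell^2)$. Start with the least $r$ allowed in Lemma \ref{main}. For the corresponding $s$, generate $F_s$ by applying the defining rule to $O=\emptyset$ and then to each member as it is found. Output every member not output before; a dictionary detects repetitions in polynomial time. If (\ref{e0}) fails for the completed family, then $F_s=\Tr(H)$, and we stop. Otherwise increase $r$ by one and repeat.

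Consider the computation before the $j$th output. The value of $r$ is increased only when (\ref{e0}) holds with $|F_s|<j$. Thus $r=O(\kappa(\ell\log2j)^{1/3})$ throughout. For each value of $r$, fewer than $j$ members are processed. There are at most $nm$ hints, so processing one member, or the empty set, takes time
$$(nm+1)^sN^{O(1)}=2^{O(\kappa^2\ell^2r^2)}=2^{O\left(\kappa^4\ell^{8/3}(\log2j)^{2/3}\right)}.$$
This expression also absorbs the number of values of $r$. Observation \ref{queue} and $\kappa=O(c\ell^2)$ now give the stated delay.

The total time is at most $M2^{a(\log2M)^{2/3}}$, where $a=O(c^4\log^{11}N)$. If $\log2M\ge(a/\varepsilon)^3$, this is $O(M^{1+\varepsilon})$. Otherwise it is $2^{O((a/\varepsilon)^3)}$. $\Box$

\begin{rem}
{\sl The random choices and linear programs in Lemma \ref{main} belong to the analysis only. The algorithm uses the order of the edges solely to obtain the number $\kappa$.}
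\end{rem}

\section{Applications to degenerate hypergraphs}

We now combine Lemma \ref{free} with the ordered generation method of \cite{EGM}. The extension step of that method is W[1]-hard when parameterized by pseudo degeneracy \cite[Theorem 6.2]{BDM}. We show that, for bounded $\hat\delta(H)$, the step can be expensive only when many solutions are already known.

Let $d=\hat\delta(H)$. Repeatedly remove a vertex of minimum degree from the current restriction, and number the vertices in the reverse order of removal. Then $v$ lies in at most $d$ traces on $[1,v]$. It follows that
\begin{equation}
\mbox{the largest vertex of any set $X$ lies in at most $d$ traces on $X$.} \label{d0}
\end{equation}

For $U\subseteq V$, call $x\in U$ {\it $\sigma$-exposed in $U$} if the vertices of $U$ larger than $x$ can be covered by at most $\sigma$ edges, none of which contains $x$. The next proof is a semi-ladder argument of the kind used in \cite{FPST}.

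\begin{lm}\label{exposed}
{\sl For $\sigma\ge1$, at most $(\sigma+1)^d$ vertices are $\sigma$-exposed in $U$.}
\end{lm}
{\bf Proof.} Let $R_0$ be the set of these vertices. While $|R_{i-1}|\ge2$, let $x_i$ be its smallest member. Some edge $e_i$ misses $x_i$ and contains at least $(|R_{i-1}|-1)/\sigma$ members of $R_{i-1}$. Put $R_i=R_{i-1}\cap e_i$.

Suppose that the process lasts $d+1$ steps, and take $y\in R_{d+1}$. Then $y$ is the largest vertex of $\{x_1,\dots,x_{d+1},y\}$, and it lies in $e_1,\dots,e_{d+1}$. These edges have distinct traces on that set, since $x_j\in e_i-e_j$ for $i<j$. This contradicts (\ref{d0}). So there are at most $d$ steps, and $|R_0|\le1+\sigma+\dots+\sigma^d\le(\sigma+1)^d$. $\Box$

\begin{theorem}\label{t2}
{\sl There are a computable function $f$ and a deterministic algorithm which lists the minimal transversals of any hypergraph with $\hat\delta(H)=d$ and maximum degree $\Delta$ with delay
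$$f(d)\min\{\Delta,\log2j\}^{d^2}n^{O(1)}.$$
The exponent of $n$ is an absolute constant, and the algorithm stores its outputs. In particular, the delay is at most $\Delta^{g(d)}n^{O(1)}$ for a computable $g$, and the total time is at most $f(d)\,M(\log2M)^{d^2}n^{O(1)}$.}
\end{theorem}
{\bf Proof.} Let $H_v$ have vertex set $V$ and the edges of $H$ contained in $[1,v]$. Let $L_v=\Tr(H_v)$, so that $L_0=\{\emptyset\}$. Let $E_v$ be the set of edges whose largest vertex is $v$. By (\ref{d0}), $|E_v|\le d$ and $m\le dn$.

Map $A\in L_{v-1}$ to $A$ if it meets all edges of $E_v$, and to $A\cup\{v\}$ otherwise. This is an injection into $L_v$. Composing these maps gives injections $\varphi_v:L_v\to\Tr(H)$. We compute $L_0,L_1,\dots,L_n$ in turn. Whenever a member $B$ of $L_v$ is found, we output $\varphi_v(B)$ unless it was output before. Thus, before the $j$th output, each list has at most $j$ known members.

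\medskip
\noindent{\it The extension problem.}
Every $B\in L_v$ is a disjoint union $A\cup X$ with $A\in L_{v-1}$. Each vertex of $X$ has a private edge in $E_v$, and at most $d$ vertices of $B$ have this property. So $|X|\le d$, and $B$ arises from at most $2^d$ pairs $(A,X)$.

Fix $A\in L_{v-1}$. The {\it type} of a vertex is the set of edges of $E_v$ containing it. The vertices of $X$ have distinct nonempty types. Try each of the at most $2^{d^2}$ possible sets $\{\theta_1,\dots,\theta_k\}$ of types, where $0\le k\le d$. Let $U_i$ consist of the vertices outside $A$ of type $\theta_i$, and consider the sets $X=\{x_1,\dots,x_k\}$ with $x_i\in U_i$.

The types determine whether $A\cup X$ meets all of $E_v$, and which of its vertices have a private edge in $E_v$. Discard the choice of types unless all edges of $E_v$ are met and every $x_i$ has such a private edge. Let $A_0$ be the set of vertices of $A$ having none.

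From now on, private edges refer to $A$ in $H_{v-1}$. Call a set {\it safe} if it misses at least one private edge of each $t\in A_0$. Then $A\cup X\in L_v$ exactly when $X$ is safe. Delete from each $U_i$ the vertices $y$ for which $\{y\}$ is not safe. Put
$$\sigma=\min\{d\Delta,\ 6d\ell\lceil\log(2|L_{v-1}|)\rceil\}.$$

\noindent{\it Claim. If $X$ is safe, and replacing $x_i$ by any larger vertex of $U_i$ makes it unsafe, then $x_i$ is $\sigma$-exposed in $U_i$.}

\smallskip
Let $R$ be the set of larger vertices of $U_i$; we may assume $R\ne\emptyset$. Let $Y=X-\{x_i\}$. For each $t\in A_0$, fix a private edge $e_t$ missing $X$. For each $y\in R$, there is $t(y)\in A_0$ all of whose private edges meet $Y\cup\{y\}$. Then $y\in e_{t(y)}$, so the edges $e_{t(y)}$ cover $R$ and miss $x_i$.

Since $\{y\}$ is safe, some private edge of $t(y)$ meets $Y$. At most $d\Delta$ edges meet $Y$, and each is private to at most one vertex. So there are at most $d\Delta$ distinct edges $e_{t(y)}$.

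For the other bound, draw an arc from $y$ to $y'\in R-\{y\}$ whenever $y'\in e_{t(y)}$. If $I\subseteq R$ spans no arc, then the vertices $t(y)$ with $y\in I$ are distinct. They form a free set in $A$, with $Y_{t(y)}=Y\cup\{y\}$. By (\ref{a0}) and Lemma \ref{free}, applied to $H_{v-1}$,
$$|I|\le\alpha:=(2d+1)\log|L_{v-1}|.$$
By Tur\'an's theorem, any $w$ vertices of $R$ span at least $w(w/\alpha-1)/2$ arcs. Hence some edge $e_{t(y)}$ contains at least $w/(2\alpha)$ of them. Repeating this choice covers $R$ with at most $2\alpha\ln n+1\le6d\ell\log(2|L_{v-1}|)$ such edges. The claim follows.

\medskip
\noindent{\it Listing the safe sets.}
For each $x\in U_i$, greedily cover the larger vertices of $U_i$ by edges missing $x$. Put $x$ in a set $U_i'$ if this succeeds with at most $\sigma\ell$ edges. Then $U_i'$ contains all $\sigma$-exposed vertices of $U_i$. By Lemma \ref{exposed}, $|U_i'|\le(\sigma\ell+1)^d$.

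Suppose that $x_1,\dots,x_h$ extend to a safe choice $x_1,\dots,x_k$. Take an extension with $x_{h+1}+\dots+x_k$ maximum. By the claim, $x_i\in U_i'$ for all $i>h$. The existence of an extension can therefore be decided by testing at most $(\sigma\ell+1)^{d^2}$ tuples. Backtracking with this test never enters a dead end, and lists the safe choices with delay $(\sigma\ell+1)^{d^2}N^{O(1)}$.

Before the $j$th output, the algorithm handles at most $nj2^{d^2}$ choices of $v$, $A$ and the types, and it lists at most $nj2^d$ safe sets. Throughout this period $\sigma\le12d\ell\min\{\Delta,\log2j\}$. Also $N\le(d+1)n$, so $\ell^{2d^2}$ is at most $n$ times a computable function of $d$. Observation \ref{queue} gives the stated delay, and summing gives the total time, after enlarging $f$. Finally, $f(d)$ is at most $\Delta^{f(d)}$ when $\Delta\ge2$, and $d=1$ when $\Delta=1$. $\Box$

\section{Applications to domination theory}

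For a graph $G$, let $c(G)$ be the least $c\ge1$ such that, for every set $A$ of vertices, there are at most $c|A|$ distinct nonempty sets of the form $N(x)\cap A$. A set is {\it $r$-dominating} if every vertex is within distance $r$ of it.

\begin{theorem}\label{t3}
{\sl Let $G$ be a graph with $n\ge2$ vertices. Its minimal dominating sets can be listed with delay
$$2^{O\left(c(G)^4\log^{11}n\,(\log2j)^{2/3}\right)}.$$
The same holds for its minimal total dominating sets.}
\end{theorem}
{\bf Proof.} Let $H$ and $H^o$ be the closed and open neighborhood hypergraphs of $G$. Each has at most $n$ edges, and $T[H^o,k]\le c(G)k$. The sets $N[x]\cap A$ and $N(x)\cap A$ differ only when $x\in A$, so $T[H,k]\le(c(G)+1)k$. Apply Theorem \ref{t1} to $H$ and $H^o$. If $H^o$ has an empty edge, there is no total dominating set to list. $\Box$

\begin{co}\label{c1}
{\sl Fix $\varepsilon>0$, and let $M$ denote the number of sets to be listed.
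\begin{enumerate}[(i)]
\item In any fixed graph class of linear neighborhood complexity, the minimal dominating sets can be listed in time $O(M^{1+\varepsilon})+2^{\log^{O(1)}n}$. This includes every hereditary class with at most $n!\,2^{O(n)}$ labeled graphs on $n$ vertices.
\item In any fixed monadically dependent graph class, they can be listed in time $O(M^{1+\varepsilon})+2^{n^{o(1)}}$.
\item In planar graphs, for $r\le\log^{O(1)}n$, the minimal $r$-dominating sets can be listed in time $O(M^{1+\varepsilon})+2^{\log^{O(1)}n}$.
\end{enumerate}}
\end{co}
{\bf Proof.} We use the total time in Theorem \ref{t1}. In $(i)$, $c(G)$ is bounded; for the hereditary classes mentioned, this is a theorem of Sylvester, Zamaraev and Zhukovskii \cite{SZZ}. For $(ii)$, it is proved in \cite{DMMPT} that in such a class the neighborhoods have $O_\eta(k^{1+\eta})$ traces on any $k$ vertices, for every $\eta>0$. Thus $c(G)=n^{o(1)}$. For $(iii)$, the $r$-dominating sets are the transversals of the balls of radius $r$. In a planar graph, these balls have $O(r^4k)$ traces on any $k$ vertices \cite{JR}. $\Box$

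\begin{rem}
{\sl Two stronger statements are not proved here: polynomial delay under (\ref{a1}) for fixed $c$, and delay $f(\hat\delta(H))n^{O(1)}$ with no dependence on $\Delta$ or $j$. Theorem \ref{t2} gives the latter delay for the first $2^{n^{1/d^2}}$ outputs. Both of our algorithms may use space proportional to the size of the output.}
\end{rem}

\end{document}
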